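# The Price of Spectral Truncation in Offline Reinforcement Learning: Principal Components versus Trajectory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment rules in mobile health are often learned from the first $\kappa$ principal components of a high-frequency signal. When the eigenvalues decay like $e^{-\zeta j}$, the known regret bound charges an additive term $e^{-\zeta\kappa}$ for the discarded components. We determine their actual cost when they affect the dynamics but are not needed to express the optimal rule. Consider $n$ transitions from randomized trajectories of length $T$, with Lipschitz dynamics, $B$ treatments, discount factor $\gamma>B^{-1/2}$, margin exponent $\eta$ and $2^d$ candidate rules. For $\log\log n\ll\kappa\le\kappa_*=2\sqrt{\zeta^{-1}\log n}$, the minimax regret is
$$\Big\{\frac dn\,(\gamma^2B)^{\frac{\log(n/d)}{(1+\eta/2)\zeta\kappa}}+e^{-(1+\eta/2)\zeta\kappa T}\Big\}^{\frac{1+\eta}{2+\eta}},$$
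up to a factor $1+o(1)$ in $\kappa$. For long trajectories and small classes, the rate stops improving at $\kappa_*$, even if the entire signal is observed.

## 1 Introduction

A dynamic treatment regime chooses each treatment from the patient's current state. In mobile health, much of that state is a sensor curve, such as the glucose readings taken since the last decision. The curve is usually compressed before a regime is learned, and one would like to know what the compression costs.

Gao, Shi and Song (2023), hereafter GSS, run fitted Q-iteration on the first $\kappa$ principal component scores. Apart from logarithms, a Lipschitz constant, and the eigenvector and optimization errors, their regret bound is
$$\{n^{\alpha^*-1}+e^{-\zeta\kappa}\}^{(1+\eta)/(2+\eta)},\tag{1}$$
where $n^{\alpha^*}$ measures the size of the network. Balancing the terms gives their guideline $\kappa\asymp\log n$.

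The second term in (1) covers two losses. First, the optimal treatment may depend on a discarded score, which no rule based on the retained scores can repair. Second, discarded scores may carry the effect of a treatment forward in time. The retained scores are then not Markov, and Q-learning can choose wrongly even between two simple rules. This paper asks how far the second loss can be reduced.

In the off-policy literature, Hu and Wager (2023) showed that, with hidden states and only mixing and overlap conditions, the minimax error of policy evaluation is polynomially slower than $n^{-1/2}$. Faster rates are available when the observations reveal the hidden state (see e.g., Zhang and Jiang, 2024), but discarded scores need not be revealed. Sekhari et al. (2021) compete with a policy class in low-rank models, at a cost exponential in the rank. Our models have no rank bound. Jia et al. (2024) showed that, under concentrability and realizability alone, trajectories offer no worst-case advantage over single transitions. Fast rates under margin conditions appear in Tsybakov (2004), Qian and Murphy (2011) and Hu, Kallus and Uehara (2021). None of these works relates the minimax regret to the spectrum of the state.

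In functional regression, Lipschitz functions cannot be estimated at a polynomial rate (Meister, 2016). Under exponential eigenvalue decay the error is $\exp\{-\Theta(\sqrt{\log n})\}$ (Adcock, Maier and Parhi, 2025; see also Liu, 2026). Regret bounds that pass through the error of a Lipschitz Q-function inherit this rate. Our threshold $\kappa_*$ comes from the same metric entropy, but the regret we obtain is nearly parametric.

We make three contributions. Methodologically, we give a procedure that raises the truncation bias to the power $k$ by using $k$ consecutive transitions. Theoretically, we show that both this power and the accompanying increase in variance are optimal, including the constants in the exponents. For the choice of $\kappa$, we show that the relevant requirement in our model is $\kappa T\gtrsim\log n$, and we locate the point beyond which further components do not improve the rate.

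Section 2 sets up the problem and Section 3 describes the procedure. Section 4 states the bounds, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Data and Notations

A state is $s=(x,z)\in\mathcal S\subset[0,1]^{m_0}\times\mathbb R^m$, with $m_0\ge1$. Here $x$ holds the low-frequency covariates and $z_1,\dots,z_m$ are the unstandardized population principal component scores of the high-frequency signal. The treatments are $\mathcal A=\{1,\dots,B\}$, and rewards satisfy $|Y_t|\le1$.

The data are $N$ independent trajectories
$$(S_0,A_0,Y_0,\dots,S_{T-1},A_{T-1},Y_{T-1},S_T),\qquad n=NT.$$
Treatments are assigned uniformly at random, as in the simulations of GSS. Each trajectory starts from an unknown law $\sigma$ that is stationary under this assignment. The case $T=1$ is the usual model of independent transitions.

A *$\kappa$-learner* sees the treatments, the rewards and the retained covariates $(x,z_1,\dots,z_\kappa)$, and returns a policy.

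Norms and inner products of functions of $(s,a)$ refer to $\bar\sigma=\sigma\times\mathrm{Unif}(\mathcal A)$, except that $\|\cdot\|_\infty$ is the supremum. The constants $c,C>0$ may change between lines and do not depend on $N,T,\kappa,m,d$.

### 2.2 Policies and Value Functions

We assume that $(Y_t,S_{t+1})$ depends on the past only through $(S_t,A_t)$, in a time-homogeneous way. Let $r(s,a)$ be the mean reward. Write $V^\pi,Q^\pi$ for the discounted value functions, with $\gamma\in(0,1)$, and $V^*,Q^*$ for their optimal versions. The regret is
$$\mathrm{Reg}(\pi)=\int(V^*-V^\pi)\,d\sigma .$$
The learner is given a class $\Pi$ of at most $2^d$ deterministic policies that depend only on the retained covariates.

For a deterministic policy $\pi$, let $\mathbf 1_\pi(s,a)=\mathbf 1\{a=\pi(s)\}$ and
$$Pf(s,a)=\mathbb E\{f(S_1,\pi(S_1))\mid S_0=s,A_0=a\},\qquad R=(I-\gamma P)^{-1}.$$
Then $Q^\pi=Rr$.

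## 3 Spectral Policy Iteration with Memory

We cut the trajectories into well-separated segments of $k\le T$ transitions and divide these into equal batches. Time is counted from the start of a segment. Put $W_0=1$ and
$$W_t=\prod_{i=1}^tB\,\mathbf 1\{A_i=\pi(S_i)\}.$$
We also partition $\mathcal S$ into cells using $x$ and the first $\kappa_0\le\kappa$ scores, as described in Lemma A.1. Let $\bar\gamma=(1+\gamma)/2$.

**Algorithm 1 (Evaluation of $\pi$).** The output is a linear functional $\hat\Lambda^\pi(\varphi)$ that estimates $\langle\varphi,Q^\pi\rangle$. Start with $\hat\Lambda^\pi=0$ and $U_t=Y_t$. Repeat the following round $\lceil\log n/\log(1/\bar\gamma)\rceil$ times.

1. For $j=1,\dots,k$, take a new batch and compute on each segment
$$G_j=W_{j-1}U_{j-1}-\sum_{i<j}W_{j-i-1}\,w_i(S_{j-i},\pi(S_{j-i})).$$
Let $w_j(s,a)$ be the mean of $G_j$ over the segments with $A_0=a$ and $S_0$ in the cell of $s$, or zero if there are none. Add $\gamma^{j-1}$ times the batch mean of $\varphi(S_0,A_0)G_j$ to $\hat\Lambda^\pi(\varphi)$.
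2. Put $f=\sum_{j\le k}\gamma^jw_j$ and redefine $U_t=f(S_{t+1},\pi(S_{t+1}))$.

**Algorithm 2 (Policy iteration).**

1. Let $\pi_0$ maximize $\hat\Lambda^\pi(\mathbf 1_\pi)$ over $\Pi$. In this step use $k=1$, $\kappa_0=\lceil\log\log n\rceil$, and the same batches for all $\pi$.
2. With the working values of $(k,\kappa_0)$ and new batches, let $\pi_{i+1}$ maximize $\hat\Lambda^{\pi_i}(\mathbf 1_\pi)$ over $\pi\in\Pi$. Return the policy $\hat\pi$ reached after $\lceil\log_2n\rceil$ updates.

For $k=1$, Algorithm 1 is fitted Q-evaluation on a grid. Each further regression recovers the one-step effect of what the preceding regression missed. This is a sample version of the memory expansion of Zwanzig (1960) and Mori (1965). Cerrillo and Cao (2014) and Lorpaiboon et al. (2024) used such expansions for uncontrolled dynamics. The weights $W_t$ are those of Precup, Sutton and Singh (2000).

## 4 Asymptotic Properties

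Fix $\zeta,\eta>0$, $c_q>1$ and $c_0\ge1$.

**Assumption 4.1.** Under $\sigma$, the scores are centered and uncorrelated, with nonincreasing variances $\lambda_j\le e^{-\zeta j}$.

**Assumption 4.2.** The transition law has a density $q(s'|s,a)\le c_q$ with respect to $\sigma$. For all $s'$ and $a$, the functions $q(s'|\cdot,a)$ and $r(\cdot,a)$ are 1-Lipschitz on $\mathcal S$ in the Euclidean norm.

**Assumption 4.3.** Under uniform assignment and from any initial state, the law of $S_t$ is within $c_0e^{-t/c_0}$ of $\sigma$ in total variation.

**Assumption 4.4.** Let $\mathrm{gap}(s)$ be the difference between the two largest of the $B$ numbers $Q^*(s,a)$. Then $\sigma(\mathrm{gap}\le t)\le c_0t^\eta$ for $0<t\le1/4$.

Assumption 4.1 is the spectral condition of GSS. Assumption 4.4 is their margin condition, with ties excluded. The bound on $q$ follows from their bounds on the transition and sampling densities. The Lipschitz condition replaces their completeness condition for a compositional Hölder class. The two models therefore differ, and our lower bounds do not contradict (1). Assumption 4.3 is used only to cut long trajectories into segments.

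The minimax regret is
$$\mathfrak R=\sup_\Pi\ \inf_{\hat\pi}\ \sup\ \mathbb E\,\mathrm{Reg}(\hat\pi).$$
The infimum is over $\kappa$-learners. The inner supremum is over models that satisfy Assumptions 4.1–4.4 and have an optimal policy in $\Pi$.

Let $\kappa_*=2\sqrt{\zeta^{-1}\log n}$. Throughout, $n\to\infty$, the length $T\ge1$ is arbitrary, and
$$\gamma^2B>1,\qquad \frac{\kappa}{\log\log n}\to\infty,\qquad m\ge\max(\kappa,2\kappa_*),\qquad 1\le d\le n^\alpha$$
for a fixed $\alpha<1$. The first condition says that the variance of discounted importance weights grows with the lag. Define
$$k(\kappa)=\frac{\log(n/d)}{(1+\eta/2)\zeta\kappa},\qquad
\rho(\kappa)=\Big\{\frac dn(\gamma^2B)^{k(\kappa)}+e^{-(1+\eta/2)\zeta\kappa T}\Big\}^{\frac{1+\eta}{2+\eta}}.$$

**Theorem 4.5 (Upper Bound).** Fix $\delta\in(0,1)$. For suitable $(k,\kappa_0)$ and all large $n$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le C\min_{\pi\in\Pi}\mathrm{Reg}(\pi)+\rho\big((1-\delta)\min(\kappa,\kappa_*)\big)$$
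in every model obeying Assumptions 4.1–4.4.

**Theorem 4.6 (Lower Bound).** Fix $\delta\in(0,1)$. The following hold for all large $n$.

(i) $\mathfrak R\ge\rho\big((1+\delta)\min(\kappa,\sqrt2\,\kappa_*)\big)$.

(ii) If $T\ge\kappa_*$ and $d\le(\log n)^{O(1)}$, then $\mathfrak R\ge\rho\big((1+\delta)\min(\kappa,\kappa_*)\big)$.

Substituting into $\rho$ gives the following.

**Corollary 4.7 (Minimax Regret).**

(a) If $\kappa\le\kappa_*$, then $\mathfrak R=\rho(\{1+o(1)\}\kappa)$ for all $T$ and $d$.

(b) If $\kappa\ge\kappa_*$, $T\ge\kappa_*$ and $d\le(\log n)^{O(1)}$, then
$$\mathfrak R=n^{-\frac{1+\eta}{2+\eta}}\exp\Big[\{1+o(1)\}\frac{(1+\eta)\log(\gamma^2B)}{(2+\eta)^2}\sqrt{\frac{\log n}{\zeta}}\Big].$$

(c) If $T=1$, then $\mathfrak R\ge\exp[-\{1+\eta+o(1)\}\sqrt{2\zeta\log n}]$ for every $\kappa$, even when $d=1$.

We draw three conclusions. First, compare $\rho$ with (1), taking $d=n^{\alpha^*}$. The term $e^{-\zeta\kappa}$ can be raised to the power $(1+\eta/2)T$, and to no higher power. For $\kappa\le\kappa_*$, the single-stage rate $(d/n)^{(1+\eta)/(2+\eta)}$ is attainable up to $n^{o(1)}$ exactly when
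$$(1+\eta/2)\,\zeta\kappa T\ge\{1-o(1)\}\log(n/d).$$
At this level of precision, components and trajectory length matter only through their product.

Second, removing the bias multiplies the variance by $(\gamma^2B)^{k(\kappa)}$, however long the trajectories are. Under the conditions on $T$ and $d$ in part (b), this determines the number of components. With $(1-\delta)\kappa_*$ components the regret exceeds its best value by more than any power of $\log n$. With all $m$ components the rate in (b) is the same as with $\kappa_*$.

Third, take $\kappa=m$, so that the observed process is Markov. By (c), independent transitions give no polynomial rate, even for choosing between two policies. By (b), the same number of transitions arranged in trajectories of length $O(\sqrt{\log n})$ gives a nearly parametric rate.

## 5 Discussions

We have determined the cost of the dynamics that spectral truncation hides. The bounds match for all trajectory lengths and class sizes when $\kappa\le\kappa_*$. For $\kappa>\kappa_*$ with short trajectories or large classes, they differ by a factor of at most $\sqrt2$ in the argument of $\rho$, and we have not closed this gap. The range $\kappa=O(\log\log n)$ is not covered.

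The procedure uses known randomization probabilities, tuning that depends on $\zeta$ and $\eta$, and a search over $\Pi$. We have not studied it numerically. Adaptive tuning and observational data are natural next questions.

## Appendix A: Proof of Theorems

We use one elementary fact in both proofs. Suppose that $\log\log n\ll\bar\kappa=O(\sqrt{\log n})$. Then $c\sqrt{\log n}\le k(\bar\kappa)=o(\log n)$. Comparing the two terms of $\rho$ separately shows that, for fixed $0<a<a'$ and any $C$,
$$\rho(a\bar\kappa)\ge(\log n)^C\rho(a'\bar\kappa)\quad\text{for all large }n.\tag{2}$$
Since $\rho$ is decreasing, it suffices to prove the theorems with $3\delta$ in place of $\delta$, for $\delta\le1/4$.

### A.1 Proof of Theorem 4.5

Put
$$\bar\kappa=\min(\kappa,\kappa_*),\qquad\kappa_0=\lfloor(1-\delta)\bar\kappa\rfloor,\qquad k=\min\{T,\lceil k((1-2\delta)\bar\kappa)\rceil\}.$$
Leaving gaps of $C\log n$ steps, we can extract at least $cn/\log n$ segments. By Assumption 4.3, their joint law is within $1/n$ in total variation of that of independent segments started from $\sigma$. We therefore treat them as independent. The algorithm needs $O(\log^3n)$ batches, so each has size $n'\ge cn/\log^4n$.

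The next two results are proved in Sections A.3 and A.4.

**Lemma A.1.** Let $\log\log n\le\kappa_0\le(1-\delta)\kappa_*$, $\epsilon_0=e^{-\zeta\kappa_0/2}$ and $M=\exp(\zeta\kappa_0^2/4+C\kappa_0)$. From one batch we can construct a partition into at most $M$ cells, determined by $(x,z_1,\dots,z_{\kappa_0})$, such that with probability at least $1-1/n$:

- every cell has $\sigma$-mass at least $\epsilon_0^2/(2M)$;
- $\|(I-H)f\|_1\le C\kappa_0\epsilon_0$ for every $f$ that is bounded by 1 and 1-Lipschitz in $s$.

Here $H$ is conditional expectation under $\bar\sigma$ given the cell and the action.

**Proposition A.2.** Fix such a partition, a policy $\pi\in\Pi$ and a depth $k=o(\log n)$. Fix at most $2^d$ functions $\varphi$ of the retained covariates and the action, with $|\varphi|\le1$. With probability at least $1-2^{-d}/n-\exp(-n^{1-o(1)}/M)$, all of them satisfy
$$|\hat\Lambda^\pi(\varphi)-\langle\varphi,Q^\pi\rangle|\le C\|\varphi\|_1\epsilon^k+(\log n)^C\Big\{\sqrt{\|\varphi\|_1\,v_n}+\frac{B^kd}{n}\Big\},$$
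where $\epsilon=C\kappa_0\epsilon_0$ and $v_n=(\gamma^2B)^kd/n$.

Let $\mathcal E(\pi)=\int\{V^*(s)-Q^*(s,\pi(s))\}\,d\sigma$. The difference $V^*-V^\pi$ is the expected discounted sum of this integrand along a trajectory of $\pi$. At every time $t\ge1$, the state has density at most $c_q$. Hence
$$\mathcal E(\pi)\le\mathrm{Reg}(\pi)\le C\mathcal E(\pi),\qquad\|Q^*-Q^\pi\|_\infty\le C\mathcal E(\pi).\tag{3}$$
Assumption 4.4 gives $\sigma(\pi\ne\pi^*)\le Ct^\eta+\mathcal E(\pi)/t$ for all $t>0$. Therefore
$$\sigma(\pi\ne\pi^*)\le C\mathcal E(\pi)^{\eta/(1+\eta)}.\tag{4}$$

Let $\bar\pi$ minimize the regret over $\Pi$, and write $\mathcal E_*=\mathrm{Reg}(\bar\pi)$. In the initial step $M=n^{o(1)}$, so Proposition A.2 holds for all policies at once by a union bound. Since $B\langle\mathbf 1_\pi,Q^\pi\rangle=\int V^\pi d\sigma$, we obtain $\mathcal E(\pi_0)\le\mathcal E_*+o(1)$.

In an update, $M\le n^{1-\delta}$ and only $\pi_i$ is evaluated. Apply Proposition A.2 to the functions $\mathbf 1_\pi-\mathbf 1_{\bar\pi}$, $\pi\in\Pi$. For $\varphi=\mathbf 1_{\pi_{i+1}}-\mathbf 1_{\bar\pi}$ we have
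$$\hat\Lambda^{\pi_i}(\varphi)\ge0,\qquad B\langle\varphi,Q^*\rangle=\mathcal E(\bar\pi)-\mathcal E(\pi_{i+1}).$$
Put $y=\mathcal E(\pi_{i+1})+\mathcal E_*$. By (4), $\|\varphi\|_1\le Cy^{\eta/(1+\eta)}$. Using (3) to replace $Q^{\pi_i}$ by $Q^*$ gives
$$y\le2\mathcal E_*+Cy^{\frac{\eta}{1+\eta}}\{\mathcal E(\pi_i)+\epsilon^k\}+(\log n)^C\Big\{y^{\frac{\eta}{2+2\eta}}\sqrt{v_n}+\frac{B^kd}{n}\Big\}.$$

Because $B^k=n^{o(1)}$ and $d\le n^\alpha$, we have $B^kd/n\le v_n^{(1+\eta)/(2+\eta)}$. Also $\epsilon\le e^{-(1-2\delta)\zeta\bar\kappa/2}$, so the choice of $k$ yields
$$\epsilon^k\le e^{-(1-2\delta)\zeta\bar\kappa T/2}+(d/n)^{1/(2+\eta)}.$$
Solving for $y$, we find $C_1\ge1$ such that
$$\mathcal E(\pi_{i+1})\le C_1\mathcal E_*+C_1\mathcal E(\pi_i)^{1+\eta}+a_n,\qquad a_n=(\log n)^C\rho((1-2\delta)\bar\kappa)=o(1).$$

Choose $c_1$ with $C_1c_1^\eta=1/2$. If $\mathcal E_*>c_1/(4C_1)$, the theorem holds because regret is bounded. Otherwise, induction gives $\mathcal E(\pi_i)\le c_1$ and
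$$\mathcal E(\pi_{i+1})\le\tfrac12\mathcal E(\pi_i)+C_1\mathcal E_*+a_n.$$
Thus $\mathcal E(\hat\pi)\le2C_1\mathcal E_*+2a_n+1/n$. The exceptional events have total probability $O(n^{-1}\log n)=o(a_n)$. Now apply (3) and (2). ∎

### A.2 Proof of Theorem 4.6

In our examples, a rare decision writes a weak signal into low-variance scores. The signal reaches the reward only if a maintenance treatment is given $k-1$ times in a row. This is a Lipschitz version of the combination locks used by Sekhari et al. (2021) and Hu and Wager (2023).

**The family.** Take an integer $k\ge1$, a power of two $d'\le d$, and amplitudes $\theta_0,\theta\in(0,1)$. Set
$$\Delta=\theta_0(\gamma\theta)^k,\qquad p=\frac{\Delta^\eta}{2k},\qquad\mathcal I=\frac{np}{d'}\,B^{1-k}\theta_0^2\theta^{2k}.$$
The state contains a flag $x\in\{0,1\}$, a type $v\in\{1,\dots,d'\}$ and a memory $h\in\{\pm1\}^\beta$. Under $\sigma$ they are independent, $v$ and $h$ are uniform, and $\sigma(x=0)=p$. The flag and the type are redrawn independently at every step.

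Let $\phi_1,\dots,\phi_k$ be centered, orthonormal, $\pm1$-valued functions of $h$, and put $\phi_{k+1}=0$. Let $K(h,h')$ be a doubly stochastic transition density with respect to the uniform law, such that
$$\mathbb E_h\{\phi_j(h)K(h,h')\}=\theta\phi_{j+1}(h'),\qquad j\le k.\tag{5}$$
Put $\chi_1=1$ and $\chi_2=-1$. For $\omega\in\{\pm1\}^{d'}$, define a model by the table below. The reward and the next state are conditionally independent.

| $(x,a)$ | Density of the next memory $h'$ | Reward |
|---|---|---|
| $(0,1)$ or $(0,2)$ | $1+\theta_0\omega_v\chi_a\phi_1(h')$ | $\pm1$, with mean $\theta\phi_k(h)$ |
| $(1,1)$ | $K(h,h')$ | $\pm1$, with mean $\theta\phi_k(h)$ |
| otherwise | $1$ | $-1/2$ |

We call steps in the first row *writes* and steps in the second row *shifts*. Let
$$\bar\theta=\max(\theta,\|K-1\|_\infty),\qquad c_*=(1-\gamma)\min(1,c_q-1)/32,\qquad j_1=\lceil\log\log n\rceil.$$
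For an integer $j_0\ge j_1$, put
$$J=\big\lceil2\sqrt{\beta(\log2)/\zeta}\,\big\rceil,\qquad s_v=\tfrac12e^{-\zeta j_1/2}n^{-1/j_1},\qquad s_h=\tfrac12e^{-\zeta(j_0+J+1)/2}.$$

**Lemma A.3.** Suppose that $j_0+J\le m$, $\max(\theta_0,\bar\theta)\le c_*$ and $2\bar\theta\le s_h$. Suppose also that $d'=1$ or $2\theta_0\le s_v$. Then $v$ can be stored in the first $j_1$ scores, and $h$ in scores $j_0+1,\dots,j_0+J$, so that Assumptions 4.1–4.4 hold. The optimal action is $1$ when $x=1$, and is the action with $\chi_a=\omega_v$ when $x=0$. When $x=0$, every other action has $Q^*$-value smaller by at least $\Delta$.

The $2^{d'}$ optimal policies depend only on retained covariates, and we take them as $\Pi$.

**The memory.** We consider three cases, each with a target value $\bar\kappa$ and with $k\le k(\bar\kappa)$.

*Case 1: $\bar\kappa=\kappa\le\sqrt2\kappa_*$.* Take $j_0=\kappa$, so that $h$ is discarded, and $\beta=\lceil\log_2k\rceil+1$. Let the $\phi_j$ be distinct products of an odd number of bits of $h$, and put
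$$K(h,h')=1+\theta\sum_{j<k}\phi_j(h)\phi_{j+1}(h').$$

*Case 2: $\bar\kappa=\sqrt2\kappa_*$.* Here the learner may see the whole state. Take $j_0=j_1$ and write $h=(\ell,b)$, with a label $\ell\in\{1,\dots,L\}$ and bits $b\in\{\pm1\}^k$. Let $L\asymp n^2\log n$ be a power of two. For a table of signs $\tau_{\ell,j}$, put
$$\phi_j(h)=\tau_{\ell,j}b_j,\qquad K(h,h')=\prod_{j<k}\{1+\theta\phi_j(h)\phi_{j+1}(h')\}.$$
We give the table the uniform prior.

*Case 3: $\bar\kappa=\kappa_*$.* This is the construction of Case 2, with $L\asymp n^{1+\delta}$ and $d'=1$.

In every case (5) holds, and $\bar\theta\le2k\theta$ when $k\theta\le1$. Moreover,
$$j_0+J+1\le\{1+\delta/2+o(1)\}\bar\kappa\le m,\qquad k\le\log n=e^{o(\bar\kappa)}.$$
The conditions on $\bar\theta$ in Lemma A.3 therefore hold for large $n$ whenever
$$\theta\le e^{-(1+\delta)\zeta\bar\kappa/2}.\tag{6}$$

**Lemma A.4.** Assume (6). Let $\omega,\omega'$ differ in one coordinate. Consider the corresponding laws of the learner's data, averaged over $\tau$ in Cases 2 and 3. Their total variation distance tends to zero, uniformly in $\omega,\omega'$, if $\mathcal I\to0$. In Cases 1 and 2, it also tends to zero if $k=T$.

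We now use Assouad's argument. A learned policy gives a test of $\omega_v$: draw a state from $\sigma(\cdot\mid x=0,v)$ and read off the action. The law $\sigma$ depends on neither $\omega$ nor $\tau$. When Lemma A.4 applies, this action is wrong with probability at least $1/4$ under the uniform prior. By (3) and Lemma A.3,
$$\mathfrak R\ge\frac{p\Delta}{4}=\frac{\Delta^{1+\eta}}{8k}.\tag{7}$$
It remains to choose the parameters.

**The variance term.** Take $d'\in(d/2,d]$ in Cases 1 and 2. Case 3 is used only when $d\le(\log n)^{O(1)}$. Put $k=\lfloor k((1+2\delta)\bar\kappa)\rfloor$ and $\theta_0=s_v/2$, and define $\theta$ through
$$\Delta^{2+\eta}=\frac{d'}n(\gamma^2B)^k.$$
Then $\mathcal I=B/(2k)\to0$. We have $\theta_0\to0$, $\theta_0=n^{-o(1)}$ and $k=o(\log n)$. Hence $\theta^k=(d/n)^{1/(2+\eta)+o(1)}$, and
$$\log(1/\theta)=\{1+2\delta+o(1)\}\zeta\bar\kappa/2.$$
So (6) holds, and (7) gives
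$$\mathfrak R\ge(\log n)^{-C}\Big\{\frac dn(\gamma^2B)^{k((1+2\delta)\bar\kappa)}\Big\}^{\frac{1+\eta}{2+\eta}}.$$

**The truncation term.** If $T>k(\bar\kappa)$, the second term inside $\rho((1+2\delta)\bar\kappa)$ is at most $d/n$ and can be ignored. This is always so in part (ii) when $\bar\kappa=\kappa_*$, because $k(\kappa_*)<\kappa_*$.

Otherwise we are in Case 1 or 2. Take $k=T$, $d'=1$ and $\theta_0=c_*$, with equality in (6). For large $n$ we have $\Delta\ge e^{-(1+2\delta)\zeta\bar\kappa T/2}$, and (7) gives
$$\mathfrak R\ge(\log n)^{-C}\big\{e^{-(1+\eta/2)(1+2\delta)\zeta\bar\kappa T}\big\}^{\frac{1+\eta}{2+\eta}}.$$

Together with (2), these bounds give $\mathfrak R\ge\rho((1+3\delta)\bar\kappa)$. Cases 1 and 2 prove (i). For (ii), use Case 1 if $\kappa\le\kappa_*$ and Case 3 otherwise. ∎

### A.3 Proof of Lemma A.1

Let $\Phi=\max_{j\le\kappa_0}e^{\zeta j/2}|z_j|$, so that $\mathbb E\Phi^2\le\kappa_0$. Shell $0$ is $\{\Phi\le1\}$. For $1\le i\le\lceil\log_2(1/\epsilon_0)\rceil$, shell $i$ is $\{2^{i-1}<\Phi\le2^i\}$. The remaining states form one cell, of mass at most $\kappa_0\epsilon_0^2$.

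Cut shell $i$ by a grid of mesh $2^i\epsilon_0$ in $z_1,\dots,z_{\kappa_0}$ and mesh $\epsilon_0$ in $x$. Coordinate $z_j$ needs at most $3e^{\zeta(\kappa_0-j)/2}$ intervals. The total number of cells is therefore at most $M$.

Extend $f(\cdot,a)$ to the whole Euclidean space with the same bound and Lipschitz constant. On each grid cell, approximate it by its value at a point of the grid box with $z_j=0$ for $j>\kappa_0$. The squared error is at most
$$m_0\epsilon_0^2+\kappa_0\epsilon_0^2\max(1,4\Phi^2)+\sum_{j>\kappa_0}z_j^2.$$
Using zero on the remaining cell, the mean squared error is at most $C\kappa_0^2\epsilon_0^2$.

Call a cell light if its empirical mass is below $\epsilon_0^2/M$. We have $n'\epsilon_0^2/M\ge n^{\delta/2}$. By Chernoff's inequality, with probability at least $1-1/n$, every light cell has mass at most $2\epsilon_0^2/M$ and every other cell has mass at least $\epsilon_0^2/(2M)$.

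Attach all light cells to one cell that is not light, and use its approximating constant on them. This adds at most $8\epsilon_0^2$ to the mean squared error. The claim follows because $H$ is the $L_2$ projection and $\|\cdot\|_1\le\|\cdot\|_2$. ∎

### A.4 Proof of Proposition A.2

By Assumption 4.2, $Pf$ is bounded by $c_qB\|f\|_1$ and is $B\|f\|_1$-Lipschitz. Put $D=(I-H)P$. With a large enough constant in $\epsilon$, Lemma A.1 gives
$$\|(I-H)r\|_1\le\epsilon,\qquad\|Df\|_1\le\epsilon\|f\|_1,\qquad|\langle\varphi,RPf\rangle|\le C\|\varphi\|_1\|f\|_1.\tag{8}$$
Note that $\epsilon\to0$ and $\epsilon=n^{-o(1)}$. Each probability bound below is conditional on the earlier batches, and union bounds stop at the first failure.

**Step 1: an identity for one round.** Let $u_1(s,a)=\mathbb E(U_0\mid S_0=s,A_0=a)$. This equals $r$ in the first round. Afterwards it equals $P$ applied to the function $f$ from the preceding round. Importance weighting gives
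$$u_j:=\mathbb E(G_j\mid S_0,A_0)=P^{j-1}u_1-\sum_{i<j}P^{j-i}w_i.$$
Write $w_j=Hu_j+\xi_j$ and $e_j=u_j-w_j$. Then $u_{j+1}=Pe_j$, which also defines $u_{k+1}$. It follows that
$$e_j=D^{j-1}(I-H)u_1-\sum_{i\le j}D^{j-i}\xi_i.\tag{9}$$
Since $R=I+\gamma RP$, we have $Ru_j=u_j+\gamma RPw_j+\gamma Ru_{j+1}$. Iterating, with $f=\sum_{j\le k}\gamma^jw_j$,
$$Ru_1=\sum_{j\le k}\gamma^{j-1}u_j+RPf+\gamma^kRPe_k.\tag{10}$$
The algorithm estimates the first term on the right, passes the second to the next round, and drops the third.

**Step 2: stability.** Suppose that $|U_t|\le b$ in the current round. Then $\|u_1\|_\infty\le b$ and $\|(I-H)u_1\|_1\le\epsilon b$.

By Chernoff's inequality, each cell–action pair $F$ receives at least $n'\bar\sigma(F)/2$ segments of a batch, except with probability $\exp(-n^{1-o(1)}/M)$. Condition on the pairs in which the segments start. The value of $\xi_j$ on $F$ is then an average of independent centered variables.

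If $\|w_i\|_\infty\le2b$ for all $i<j$, then $|G_j|\le2kB^kb=n^{o(1)}b$. Hoeffding's inequality gives $\|\xi_j\|_\infty\le\epsilon b$, again except with probability $\exp(-n^{1-o(1)}/M)$. On these events, (8) and (9) give $\|e_j\|_1\le2\epsilon b$. Hence
$$\|w_1\|_\infty\le(1+\epsilon)b,\qquad\|w_j\|_\infty\le\|Pe_{j-1}\|_\infty+\epsilon b\le C\epsilon b\quad(j\ge2).$$
This closes the induction on $j$, and shows that $\|f\|_\infty\le(\gamma+C\epsilon)b\le\bar\gamma b$. We may therefore take $b=\bar\gamma^i$ in round $i=0,1,\dots$. The term $RPf$ left after the last round is $O(1/n)$ uniformly.

**Step 3: the errors.** Write $p_\varphi=\|\varphi\|_1$ and $t=2d+3\log n$. Since $\mathbb E(W_j^2\mid S_0,A_0)=B^j$, we have
$$\mathbb E(G_j^2\mid S_0,A_0)\le Ck^2B^j.$$
By Bernstein's inequality, except with probability $2e^{-t}$, the batch mean of $\varphi G_j$ differs from $\langle\varphi,u_j\rangle$ by at most
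$$Ck\big\{\sqrt{p_\varphi B^jt/n'}+B^kt/n'\big\}.\tag{11}$$

For the dropped term, insert (9) into $\langle\varphi,RPe_k\rangle$. By (8), the first part of (9) contributes at most $Cp_\varphi\epsilon^kb$. The part containing $\xi_j$ has the form $\sum_Fa_F\,\xi_j(F)$, where
$$a_F=\langle\varphi,RPD^{k-j}\mathbf 1_F\rangle,\qquad|a_F|\le Cp_\varphi\,\bar\sigma(F).$$
Given the starting pairs, this is a sum of $n'$ independent centered responses with coefficients at most $Cp_\varphi/n'$. In particular, the number of cells does not enter. Since $B^kt/n'\le1$, Bernstein's inequality bounds the sum by
$$Ckp_\varphi\sqrt{B^kt/n'},\tag{12}$$
except with probability $2e^{-t}$.

Multiply (11) by $\gamma^{j-1}$ and (12) by $\gamma^k$, and use $\gamma^2B>1$ and $p_\varphi\le1$. Summing over the $O(\log^2n)$ batches gives the stated stochastic error. The bias terms sum to at most $Cp_\varphi\epsilon^k$. Finally, the Bernstein bounds fail for some $\varphi$ with probability at most $C2^de^{-t}\log^2n\le2^{-d}/n$. ∎

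### A.5 Proof of Lemma A.3

**Encoding.** The flag is the first low-frequency covariate, and the others are zero. Let score $z_j$ encode $\beta_j\ge1$ fair bits as one of $2^{\beta_j}$ equally spaced values, centered and scaled to have variance $e^{-\zeta j}$. Its spacing is at least $e^{-\zeta j/2}2^{-\beta_j}$. Take
$$\beta_j=\Big\lceil\frac{\log_2n}{j_1}\Big\rceil\quad(j\le j_1),\qquad\beta_{j_0+i}=\Big\lceil\frac{\zeta(J+1-i)}{2\log2}\Big\rceil\quad(1\le i\le J),$$
and $\beta_j=1$ otherwise.

The first block has room for $v$. The second has at least $\zeta J^2/(4\log2)\ge\beta$ bits, so it has room for $h$. Unused bits are redrawn at every step. States with different $v$ are at distance at least $s_v$, and states with different $h$ are at distance at least $s_h$. The scores are independent under $\sigma$, so Assumption 4.1 holds.

**Dynamics.** The law $\sigma$ is stationary because $K$ is doubly stochastic and $\chi_1+\chi_2=0$. The density $q$ is the middle column of the table, so $|q-1|\le c_*$. This gives $q\le c_q$. It also gives Assumption 4.3, since $q\ge31/32$.

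States with different flags are at distance at least 1, and $q$ and $r$ differ between them by at most 1. For a fixed flag, each of $q$ and $r$ depends either on $v$ alone, with oscillation at most $2\theta_0$, or on $h$ alone, with oscillation at most $2\bar\theta$. The separation bounds now give Assumption 4.2.

**Values.** Since $|V^*|\le1/(1-\gamma)$, we have $|\int(q-1)V^*d\sigma|\le1/32$. An action in the last row of the table is therefore worse than one in the first two rows by at least $1/2-3/32>1/4$.

Let $\bar V(h)$ be the average of $V^*$ over the other state variables. When $x=0$, the function $V^*$ depends on $h$ only through the reward $\theta\phi_k(h)$. The Bellman equation and (5) thus give
$$\mathbb E(\phi_j\bar V)=\theta\,\mathbf 1\{j=k\}+\gamma(1-p)\theta\,\mathbb E(\phi_{j+1}\bar V).$$
Consequently, when $x=0$,
$$Q^*(s,1)-Q^*(s,2)=2\gamma\theta_0\omega_v\,\mathbb E(\phi_1\bar V)=2\omega_v(1-p)^{k-1}\Delta.$$
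As $p\le1/(2k)$, the absolute value is at least $\Delta$. So $\sigma(\mathrm{gap}\le t)$ is zero for $t<\Delta$, and is at most $p\le t^\eta$ for $\Delta\le t\le1/4$. This proves Assumption 4.4 and the description of the optimal policy. ∎

### A.6 Proof of Lemma A.4

Let $v$ be the coordinate in which $\omega$ and $\omega'$ differ.

**Case 1.** All observations other than the rewards are drawn independently of the past. We compute the conditional density of $h_t$ given the observations made before $Y_t$.

Suppose that, for some $j\le k$, step $t-j$ was a write and all steps since then were shifts. We claim that the density is then
$$1+a\phi_j,\qquad a=\theta_0\theta^{j-1}\omega_{v_{t-j}}\chi_{A_{t-j}},$$
and that otherwise it is $1$. The claim is immediate at time zero and after any step that is not a shift.

At a shift, observing $Y_t=y$ changes $1+a\phi_j$ to a multiple of $(1+a\phi_j)(1+y\theta\phi_k)$, where we allow $a=0$. Any product of three of the $\phi_i$ has odd degree and hence mean zero. If $j<k$, the normalizing constant is therefore 1, and applying $K$ gives $1+a\theta\phi_{j+1}$. If $j=k$, applying $K$ gives $1$. This proves the claim.

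The conditional law of $Y_t$ thus depends on $\omega_v$ only if step $t-k$ was a write of type $v$ followed by $k-1$ shifts. This is impossible if $k=T$. In general it has probability at most $(p/d')B^{1-k}$, and the two conditional means are then $\pm\theta_0\theta^k$.

The Kullback–Leibler divergence between signs with means $\mu$ and $-\mu$ is at most $3\mu^2$ for $|\mu|\le1/2$. By the chain rule, the total divergence is at most $3\mathcal I$. Pinsker's inequality completes this case.

**Cases 2 and 3: reduction to percolation.** Give $\omega_v$ the uniform prior and fix the other coordinates of $\omega$. Condition on all flags, types, labels and actions, which are independent of $(\omega_v,\tau)$.

Form a multigraph with a vertex $(\ell,j)$ of sign $\tau_{\ell,j}$ for each table entry, a vertex $\mathsf w$ of sign $\omega_v$, and a vertex $\mathsf g$ of sign $1$. Each edge $e$ has an observation $y_e$ and a bias $\theta_e$:

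- A write at time $t$ joins $(\ell_{t+1},1)$ to $\mathsf w$ if its type is $v$, and to $\mathsf g$ otherwise. Its observation is $b_{t+1,1}$ times a known sign, and its bias is $\theta_0$.
- A shift joins $(\ell_t,j)$ to $(\ell_{t+1},j+1)$ for each $j<k$. The observation is $b_{t,j}b_{t+1,j+1}$ and the bias is $\theta$.
- A random reward joins $(\ell_t,k)$ to $\mathsf g$. Its observation is $Y_tb_{t,k}$ and its bias is $\theta$.

Let $X_e$ be the product of the signs at the ends of $e$. The likelihood is proportional to $\prod_e(1+\theta_ey_eX_e)$, and each $y_e$ contains its own newly drawn bit. The $y_e$ are therefore sufficient. Given the signs, they are independent with means $\theta_eX_e$.

Open each edge independently with probability $\theta_e^2$. The mutual information then satisfies
$$I(\omega_v;y)\le(\log2)\,\mathbb P(\mathsf w\text{ is joined to }\mathsf g\text{ by open edges}).\tag{13}$$
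This is the information-percolation bound (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020), and we recall its proof. Conditionally on the other observations, the contraction inequality for the binary symmetric channel (Ahlswede and Gács, 1976) gives $I(\omega_v;y_e)\le\theta_e^2I(\omega_v;X_e)$. So the information does not decrease if $y_e$ is replaced by an observation that reveals $X_e$ with probability $\theta_e^2$ and nothing otherwise. Make this replacement for every edge in turn. The sign $\omega_v$ then remains uniform unless revealed edges join $\mathsf w$ to $\mathsf g$, which proves (13).

By Pinsker's inequality, it suffices to show that the probability in (13), averaged over the conditioning, tends to zero.

Call a write at time $t$ *clean* if each of the labels $\ell_{t+1},\dots,\ell_{\min(t+k,T)}$ occurs only once in the whole dataset. A path from $\mathsf w$ that begins with a clean write must follow that trajectory. To reach $\mathsf g$ it needs $k-1$ shifts and then a reward. The expected number of such open paths is at most $\mathcal I$, and it is zero if $k=T$.

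**Case 2.** The data contain at most $2n$ labels. With probability $1-O(n^2/L)=1-o(1)$ they are all distinct, so every write is clean. This completes Case 2.

**Case 3.** Labels now repeat, and we must bound the paths that begin with other writes. Let $\nu=\lceil2/\delta\rceil$. The probability that some label occurs more than $\nu$ times is at most $L(2n/L)^{\nu+1}=o(1)$. Outside this event, every vertex $(\ell,j)$ has degree at most $2\nu$.

Since $d'=1$, no write is joined to $\mathsf g$. A self-avoiding path from $\mathsf w$ to $\mathsf g$ therefore consists of one write edge followed by at least $k$ edges of bias $\theta$. A given write begins an open path to $\mathsf g$ with probability at most
$$\theta_0^2\sum_{i\ge k}(2\nu\theta^2)^i\le2\theta_0^2(2\nu\theta^2)^k.$$
The labels are independent of the flags, so the expected number of writes that are not clean is at most $np\cdot2nk/L$. Their total contribution is at most
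$$4k\,(2\nu)^kB^{k-1}\,\frac nL\,\mathcal I=n^{-\delta+o(1)}\,\mathcal I,$$
because $k=O(\sqrt{\log n})$. This tends to zero. ∎
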